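\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\sgn}{\operatorname{sign}}

\title{One Switching Configuration for All Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network of $m$ identical lines, a demand that could be routed within the line limits may overload a line by a factor of order $\sqrt m$ when it is routed by Kirchhoff's laws. We ask how far this factor can be reduced by opening some lines \emph{once}, before the demand is known. The answer is $m^{1/3+o(1)}$. More generally, suppose that conductances equal ratings and lie in $[1,W]$ with $W\le m$, and that at most $k$ lines may be opened. Then the best worst-case factor is $\max\{(mW)^{1/3},\sqrt{mW/(k+1)}\}$ up to $m^{o(1)}$, and a deterministic greedy algorithm attains it. The main ingredient is a sequential form of the localization theorem for electrical flows: up to a subpolynomial factor, the theorem remains true when each edge is evaluated in a different graph along an arbitrary sequence of deletions. It also follows that deleting $m^{1+o(1)}/\tau^2$ edges from any connected graph leaves a connected graph on which electrical routing is $\tau$-competitive. This is nearly optimal, whereas expander decomposition gives $\tilde O(m/\tau)$ deletions.
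\end{abstract}

\section{Introduction}

Let $G=(N,E,w)$ be a connected undirected multigraph with $n$ nodes and $m$ switchable edges. Edge $e$ has conductance $w_e>0$ and rating $c_e>0$. Let $a_e^\T$ be its row in the signed incidence matrix $A$. A configuration $s\in\{0,1\}^m$ closes the edges with $s_e=1$, opens the others, and has Laplacian $L_s=\sum_e s_ew_ea_ea_e^\T$. The demands that the whole network could carry, if flow could be steered freely, form the set
\[
\mathcal D=\{A^\T u:\ |u_e|\le c_e\text{ for all }e\in E\}.
\]
We look for one connected configuration whose electrical flow serves all of them:
\begin{align*}
\min_{s,\alpha}\quad&\alpha\tag{Overload}\\
\text{s.t.}\quad&s_ew_e\,|a_e^\T L_s^\dagger d|\le\alpha c_e\qquad\forall e\in E,\ \forall d\in\mathcal D,\tag{Line limits}\\
&\lambda_2(L_s)>0,\tag{Connectivity}\\
&s\in\{0,1\}^m,\quad\|\one-s\|_1\le k.\tag{Switching}
\end{align*}
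For connected $s$, the least $\alpha$ satisfying the line limits is its \emph{overload ratio} $\alpha(s)$. Rescaling $c$ or $w$ does not change this ratio. We therefore choose units and define a size parameter by
\begin{equation}\label{eq:units}
\min_e c_e=\min_e c_e/w_e=1,\qquad U:=\sum_{e\in E}c_e^2/w_e .
\end{equation}
Thus $U$ is the power dissipated when every line runs at its rating. Two cases are worth keeping in mind:
\begin{enumerate}
\item \emph{Identical lines}: $c=w=\one$ and $U=m$.
\item \emph{A common limit on phase angle differences}: $c=w\in[1,W]^m$ and $U\le mW$.
\end{enumerate}

\subsection{Motivation}

Talkington, Ostrovskii and Molzahn \cite{TOM} choose $s$ to minimize the energy $d^\T L_s^\dagger d$ of one fixed demand, and leave line limits for future work. Closing a switch never increases the energy, so their budget counts closed edges. Under line limits it can help to open a switch, and our budget counts opened edges. It is then natural to ask whether the benefit of switching depends on knowing the demand. In the DC model of a power grid, for instance, injections change far more often than the topology does.

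Closing everything gives $\alpha(\one)\le\sqrt U$, because the electrical flow of any $d\in\mathcal D$ has energy at most $U$. A spanning tree can have ratio $\Omega(m)$, as in a bounded-degree expander. We know of no earlier general bound better than the square root, even for identical lines.

We prove the bound $U^{1/3+o(1)}$ and determine its dependence on $k$ (Theorem~\ref{thm:main}). Matching examples appear in Theorem~\ref{thm:lower}. The difficulty is that opening a vulnerable line makes other lines vulnerable, typically to other demands. Theorem~\ref{thm:loc} bounds the length of every such cascade.

\subsection{Related work}

\paragraph{Switching.} Optimizing a DC network by switching is NP-hard \cite{LGV}. Our exponent has a precedent in the maximum flow algorithm of Christiano, Kelner, M\k{a}dry, Spielman and Teng \cite{CKMST}. For one fixed source and sink, they delete overloaded edges to lower the overload from $\tilde O(m^{1/2})$ to $\tilde O(m^{1/3})$, using the energy of that demand as a potential. Our algorithm borrows their deletion idea. Their potential does not apply here, since each of our deletions may be caused by a different demand.

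\paragraph{Electrical routing.} Kelner and Maymounkov \cite{KM} analyzed electrical flow as an oblivious routing. Florescu, Kyng, Probst Gutenberg and Sachdeva \cite{FKPS} showed that its ratio on a $\Phi$-expander is $O(\Phi^{-1}\log m)$. When resistances may be chosen freely, a mixture of $\tilde O(\sqrt m)$ electrical routings has polylogarithmic ratio \cite{GHRSS}. A recent preprint \cite{Single} shows that a single one attains the optimal ratio $O(\log n)$. For identical lines, a free choice of resistances corresponds to the relaxation $s\in[0,1]^m$ used in \cite{TOM}. Our results determine the exponent for binary switches.

\paragraph{Localization.} Schild, Rao and Srivastava \cite{SRS} proved that, in a fixed graph with Laplacian $L$ and for all $c\ge0$,
\begin{equation}\label{eq:static}
\sum_{e}w_e\Big(\sum_{f}c_f|a_f^\T L^\dagger a_e|\Big)^2\le O(\log^4n)\sum_f c_f^2/w_f .
\end{equation}
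Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS} improved the factor to the optimal $O(\log^2n)$. By \eqref{eq:static}, few edges are vulnerable at any one time, but this says nothing about how many become vulnerable one after another. In Theorem~\ref{thm:loc}, the Laplacian changes with $e$.

\paragraph{Tools.} Lemma~\ref{lem:log} is the classical logarithmic test function estimate, and a similar estimate drives \cite{SRS}. Lemma~\ref{lem:exp} is a version, for many expanders at once, of the $\ell_1$ bound in \cite{KM}. We also use the charging argument for expander decompositions \cite{KVV}, a pruning step in the spirit of \cite{SW}, and the dyadic decomposition from the Rademacher--Menshov inequality. We prove the versions that we need.

\section{Preliminaries}

Absolute values of vectors, and the relation $\le$ between vectors or matrices, are entrywise. The Loewner order is written $\preceq$. We set
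\[
\Lambda(x):=\exp\big(C_0\sqrt{\log(x+2)\log\log(x+2)}\big)=x^{o(1)},
\]
where $C_0$ is a sufficiently large absolute constant. All proofs are collected in Appendix~\ref{apdx}.

\subsection{Exposure of an edge}

\begin{definition}[Exposure]
The \emph{exposure} of a closed edge $e$ in a connected configuration $s$ is
\[
\beta_e(s):=\frac{w_e}{c_e}\sum_{f:\,s_f=1}c_f\,|a_f^\T L_s^\dagger a_e| .
\]
\end{definition}

This is the worst overload of $e$ over the demands that the \emph{closed} edges could carry. Hence $\max_e\beta_e(s)$ is the competitive ratio of electrical routing within the switched graph. The overload ratio also accounts for the capacity that was switched off.

\begin{lemma}[Overload formula]\label{lem:formula}
In the units \eqref{eq:units}, every connected configuration satisfies
\[
\alpha(s)=\max_{e:\,s_e=1}\frac{w_e}{c_e}\sum_{f\in E}c_f|a_f^\T L_s^\dagger a_e|\ \le\ \max_{e:\,s_e=1}\beta_e(s)+\sum_{f:\,s_f=0}c_f .
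\]
Every bridge of the switched graph has exposure $1$.
\end{lemma}

\subsection{Grounded networks}

\begin{definition}[Leakage]
A \emph{grounded Laplacian} is a symmetric positive definite matrix $M$ with nonpositive off-diagonal entries and $g:=M\one\ge0$. The \emph{leakage} of a vector $b$ is
\[
F(M,b):=g^\T|M^{-1}b| .
\]
\end{definition}

Here $g_v$ is a conductance from node $v$ to the ground, and $F(M,b)$ is the total absolute current in these conductances. We use the standard facts that $M^{-1}\ge0$ and
\begin{equation}\label{eq:form}
z^\T Mx=\sum_{u<v}|M_{uv}|(z_u-z_v)(x_u-x_v)+\sum_vg_vz_vx_v .
\end{equation}
For diagonal $D\ge0$ we also use the resolvent identities
\begin{equation}\label{eq:res}
M^{-1}-(M+D)^{-1}=M^{-1}D(M+D)^{-1}=(M+D)^{-1}DM^{-1}.
\end{equation}

\begin{definition}[Chain]
A \emph{chain} of length $r$ is a sequence $(M_t,b_t)_{t=1}^r$, where $M_t$ is a grounded Laplacian, $b_t$ is the signed incidence vector of a pair of distinct nodes, and
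\[
M_t-b_tb_t^\T\succeq M_{t+1}\qquad(1\le t\le r),\qquad M_{r+1}:=0 .
\]
It has \emph{capacity at most $\lambda$} if some vector $\psi$ equals $1$ at both endpoints of every $b_t$ and satisfies $\psi^\T M_1\psi\le\lambda$.
\end{definition}

A subsequence of a chain is a chain with the same capacity bound.

\begin{lemma}[Monotonicity]\label{lem:mono}
\textup{(a)} For a grounded Laplacian $M$ and diagonal $D\ge0$, we have $(M+D)^{-1}\le M^{-1}$ and $F(M,b)\le F(M+D,b)\le\|b\|_1$.

\textup{(b)} For a chain and any vector $z$, we have $\sum_t(z^\T M_t^{-1}b_t)^2\le2z^\T M_r^{-1}z$.
\end{lemma}

\subsection{Two estimates for potentials}

\begin{lemma}[Logarithmic energy bound]\label{lem:log}
Let $M$ be symmetric, with nonpositive off-diagonal entries and $M\one\ge0$. Let $x$ be a vector, let $\tau\ge0$ and $\eta>0$, and put $y=\sgn(x)(|x|-\tau)_+$. Then
\[
\sum_{u<v}|M_{uv}|\frac{(y_u-y_v)^2}{|y_u|+|y_v|+\eta}\le\|Mx\|_1\ln\big(1+\|y\|_\infty/\eta\big).
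\]
\end{lemma}

For a matrix $K$, write $K(C',C'')$ for the sum of its entries over $C'\times C''$. Call a set $C$ \emph{$\eps$-expanding in $K$} if $K(C',C'')\ge\eps\min\{|C'|,|C''|\}$ for every partition $C=C'\sqcup C''$.

\begin{lemma}[Potentials on large expanders]\label{lem:exp}
Let $K\ge0$ be symmetric with row sums at most $1$, indexed by a set $Y$ with $|Y|\le p$. Suppose that $Y$ is partitioned into $\eps$-expanding cells, each of size greater than $p/B$. If the mean of $\xi\in\R^Y$ on every cell lies in $[-h,h]$, then
\[
\sum_{i\in Y}(|\xi_i|-4Bh)_+\le32\,\eps^{-2}\ln(1+p)\,\|(I-K)\xi\|_1 .
\]
\end{lemma}

The right side does not depend on $B$, which is essential for the recursion below.

\section{Main Results}

\subsection{Localization along a sequence of deletions}

The core of the paper is the following bound on the total leakage of a chain.

\begin{proposition}[Leakage of a chain]\label{prop:chain}
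Let $\ell\ge2$. If a chain has length $r\le2^\ell$ and capacity at most $\lambda$, where $\lambda\ge2^{-\ell}r$, then
\[
\sum_{t=1}^rF(M_t,b_t)^2\le2^{O(\sqrt{\ell\log\ell})}\,\lambda .
\]
\end{proposition}

The proof maintains expander decompositions of the endpoints of the $b_t$, one for each strength of grounding. The pairs that fall in a small cell form a shorter chain, which is handled by induction. On large cells, Lemma~\ref{lem:exp} reduces the potentials to their cell averages. The cells form a laminar family, so these averages can be recovered from one fixed set of linear functionals, and Lemma~\ref{lem:mono}(b) bounds each functional over the whole chain.

Expanding $L^\dagger$ in resolvents turns this into a statement about ordinary networks.

\begin{theorem}[Sequential localization]\label{thm:loc}
Let $E\supseteq S_1\supseteq\dots\supseteq S_j$ be connected spanning edge sets with Laplacians $L_1,\dots,L_j$. Let $e_t\in S_t\setminus S_{t+1}$, where $S_{j+1}=\emptyset$. Put $\bar w=\sum_ew_e/\min_ew_e$. Then, for every $c\in\R^m_+$,
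\[
\sum_{t=1}^jw_{e_t}\Big(\sum_{f\in S_t}c_f|a_f^\T L_t^\dagger a_{e_t}|\Big)^2\le\Lambda(\bar w)\sum_{f\in E}c_f^2/w_f .
\]
\end{theorem}

\begin{corollary}[Cascades are short]\label{cor:cascade}
Work in the units \eqref{eq:units} and let $\tau\ge1$. Starting from $s=\one$, repeatedly open any edge whose current exposure exceeds $\tau$. The configuration stays connected, and the opened edges have total rating less than $\Lambda(U^2)U/\tau^2$.
\end{corollary}

For identical lines, $m^{1+o(1)}/\tau^2$ deletions therefore leave a connected graph on which electrical routing is $\tau$-competitive. By comparison, expander decomposition and \cite{FKPS} give this ratio within each component after $O(m\log^2m/\tau)$ deletions.

\subsection{Greedy switching}

\begin{algo}\label{alg}
Start from $s=\one$. While fewer than $k$ edges are open and some exposure exceeds $1$, open an edge of maximum exposure. Among the configurations visited, return one that minimizes $\alpha(s)$, computed by Lemma~\ref{lem:formula}.
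\end{algo}

\begin{theorem}[One configuration for all demands]\label{thm:main}
For every network and every integer $k\ge0$, Algorithm~\ref{alg} returns a connected configuration $s$ with at most $k$ open edges and
\[
\alpha(s)\le\Big(1+\sqrt{\Lambda(U^2)}\Big)\max\Big\{U^{1/3},\sqrt{\tfrac{U}{k+1}}\Big\}.
\]
It uses $O(n^3+(k+1)m^2)$ arithmetic operations.
\end{theorem}

In particular, in any network of identical lines, opening at most $m^{1/3}$ of them gives overload ratio at most $m^{1/3+o(1)}$.

\section{Extremal Networks}

\begin{theorem}[Matching lower bound]\label{thm:lower}
For all integers $m\ge1$ and $k\ge0$, and all $1\le W\le m$, there is a network with at most $m$ edges and $c_e=w_e\in[1,W]$ in which every connected configuration with at most $k$ open edges has
\[
\alpha(s)=\Omega\Big(\max\Big\{(mW)^{1/3},\sqrt{\tfrac{mW}{k+1}}\Big\}\Big).
\]
\end{theorem}

Since $U\le mW$, Theorem~\ref{thm:main} is tight up to $m^{o(1)}$ throughout this range. The lower bound holds for every configuration, so drawing $s$ at random does not reduce $\alpha(s)$. A remark after the proof shows that Corollary~\ref{cor:cascade} is also nearly tight. It also shows that a prescribed backbone of closed edges, as assumed in \cite{TOM}, can rule out any improvement over the square root.

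\section{Conclusion}

One configuration, chosen without knowledge of the demand, lowers the worst overload from $U^{1/2}$ to $U^{1/3+o(1)}$, and this exponent is optimal. Two questions remain. We do not know whether the factor $\Lambda$ in Theorem~\ref{thm:loc} can be made polylogarithmic. We also do not know the best ratio in terms of $m$ alone when $c=w$ and $W\gg m$, where Theorem~\ref{thm:lower} gives $\Omega(m^{2/3})$.

\appendix
\section{Proofs}\label{apdx}

\subsection{Proof of Lemma \ref{lem:formula}}

Under the demand $A^\T u$, a closed edge $e$ carries the current $w_e\sum_fu_fa_e^\T L_s^\dagger a_f$. Maximizing over $|u|\le c$ gives the formula.

An electrical flow is acyclic, so no edge carries more than $\|d\|_1/2$ under a demand $d$. Hence $w_e|a_e^\T L_s^\dagger a_f|\le1\le c_e$, and an open edge $f$ contributes at most $c_f$.

If $e$ is a bridge, the unit flow between its endpoints uses only $e$. Only the term $f=e$ of $\beta_e(s)$ survives, and $\beta_e(s)=1$. \qed

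\subsection{Proof of Lemma \ref{lem:mono}}

(a) The first claim follows from \eqref{eq:res}. Put $x=(M+D)^{-1}b$. Then $M^{-1}b=x+M^{-1}Dx$ and $g^\T M^{-1}=\one^\T$, so
\[
F(M,b)\le g^\T|x|+\one^\T D|x|=F(M+D,b).
\]
Finally, every grounded Laplacian satisfies $F(M,b)\le g^\T M^{-1}|b|=\|b\|_1$.

(b) Put $x_t=M_t^{-1}b_t$. For $t<r$, the Sherman--Morrison formula gives
\[
M_{t+1}^{-1}\succeq(M_t-b_tb_t^\T)^{-1}\succeq M_t^{-1}+x_tx_t^\T .
\]
Thus $\sum_{t<r}x_tx_t^\T\preceq M_r^{-1}$. Also $b_rb_r^\T\preceq M_r$, so $x_rx_r^\T\preceq M_r^{-1}$. \qed

\subsection{Proof of Lemma \ref{lem:log}}

Apply \eqref{eq:form} with $z=\sgn(y)\ln(1+|y|/\eta)$. All terms on its right side are nonnegative. Moreover,
\[
|x_u-x_v|\ge|y_u-y_v|,\qquad|z_u-z_v|\ge\frac{|y_u-y_v|}{|y_u|+|y_v|+\eta}.
\]
The claim follows from $z^\T Mx\le\|z\|_\infty\|Mx\|_1$. \qed

\subsection{Proof of Lemma \ref{lem:exp}}

Put $\sigma=\|(I-K)\xi\|_1$ and $V(y)=\sum_{i<j}K_{ij}|y_i-y_j|$. Let $y=\sgn(\xi)(|\xi|-\tau)_+$ be nonzero, and take $\eta=\|y\|_1/p$. Then $\sum_{i<j}K_{ij}(|y_i|+|y_j|+\eta)\le2\|y\|_1$. Cauchy--Schwarz and Lemma~\ref{lem:log} with $M=I-K$ give
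\begin{equation}\label{eq:V}
V(y)^2\le2\sigma\ln(1+p)\,\|y\|_1 .
\end{equation}
Integrating the expansion inequality over the level sets of $y$ gives
\begin{equation}\label{eq:median}
\sum_{\text{cells }C}\ \sum_{i\in C}|y_i-\operatorname{median}_Cy|\le V(y)/\eps .
\end{equation}
On each cell, the median differs from the mean by at most the average absolute deviation from the median. Taking $\tau=0$, we get $\|\xi\|_1\le ph+2V(\xi)/\eps$.

If $\|\xi\|_1>2ph$, it follows that $\|\xi\|_1\le4V(\xi)/\eps$. Then \eqref{eq:V} yields $\|\xi\|_1\le32\eps^{-2}\sigma\ln(1+p)$, which suffices.

If $\|\xi\|_1\le2ph$, take $\tau=4Bh$. At most $p/(2B)$ entries of $y$ are nonzero, so $y$ has median zero on every cell. Now \eqref{eq:V} and \eqref{eq:median} yield $\|y\|_1\le2\eps^{-2}\sigma\ln(1+p)$. \qed

\subsection{Proof of Proposition \ref{prop:chain}}

Fix $\ell\ge2$ and $B\ge2$, and put $\eps=1/(500\ell^2)$. For real $r\le2^\ell$, let $T(r)$ be the least constant such that $\sum_tF(M_t,b_t)^2\le T(r)\lambda$ for all chains of length $r'\le r$ and all capacity bounds $\lambda\ge2^{-\ell}r'$. It is finite because $F\le2$, and $T(r)=0$ for $r<1$. We prove that
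\begin{equation}\label{eq:rec}
T(r)\le T(r/2)+\ell^{O(1)}\big(T(r/B)+B^4\big).
\end{equation}
Unrolling the first term at most $\ell+1$ times gives $T(r)\le\ell^{O(1)}(T(r/B)+B^4)$. Hence $T(2^\ell)\le\ell^{O(1+\ell/\log B)}B^4$, and the choice $\log_2B=\sqrt{\ell\log_2\ell}$ proves the proposition.

Fix a chain of length $r$ and capacity at most $\lambda\ge2^{-\ell}r$. Since $T$ is nondecreasing and subsequences are chains, \eqref{eq:rec} follows once we find at least $r/2$ \emph{good} indices with
\begin{equation}\label{eq:goal}
\sum_{t\text{ good}}F(M_t,b_t)^2\le\ell^{O(1)}(T'+B^4)\lambda,\qquad T':=T(r/B)+1 .
\end{equation}

\paragraph{Step 1: Tokens, scales and costs.}
For each $t$, place one \emph{token} at each endpoint of $b_t$. Let $X_0$ be the set of these $2r$ tokens; several may share a node. For a vector $y$ on the nodes, $y(i)$ is its value at the node of token $i$. For a token set $X$, the diagonal matrix $D_X$ counts the tokens of $X$ at each node.

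If $\lambda\ge\eps r/2$, then \eqref{eq:goal} holds with all indices good, because $F\le2$. Otherwise, add $\frac{\lambda}{2r}D_{X_0}$ to $M_1,\dots,M_r$ and then double $\lambda$. The result is a chain of capacity at most $\lambda$, and no leakage has decreased. So we may assume
\begin{equation}\label{eq:floor}
\lambda<\eps r,\qquad M_r\succeq\tfrac{\lambda}{4r}D_{X_0}.
\end{equation}
A \emph{scale} is a power of two in $[\lambda/(\eps r),1]$. There are at most $2\ell$ scales, and each is at least $2^{-\ell}$. For a scale $\nu$, put
\[
\theta_\nu=\sqrt{\lambda/(\eps r\nu)} .
\]

We regard $t$ as time and write $M$ for the current matrix $M_t$. For token sets $C\subseteq X$ and a scale $\mu$, define
\[
\cost_\mu(C,X)=\min_y\Big\{y^\T My+\mu\sum_{i\in X}\big(y(i)-\one_C(i)\big)^2\Big\}.
\]
Let $K_\mu^X$ be the $X\times X$ matrix whose $(i,j)$ entry is the entry of $\mu(M+\mu D_X)^{-1}$ at the nodes of $i$ and $j$. It is symmetric and nonnegative. Its row sums are at most $1$, because $(M+\mu D_X)\one=g+\mu D_X\one$ implies
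\begin{equation}\label{eq:rows}
1-K_\mu^X(i,X)=\big((M+\mu D_X)^{-1}g\big)(i)\ge0 .
\end{equation}
The minimizer is $y=\mu(M+\mu D_X)^{-1}D_C\one\ge0$. It satisfies $y(i)=K_\mu^X(i,C)$ for $i\in X$, and
\begin{equation}\label{eq:cost}
\cost_\mu(C,X)=\mu|C|-\mu K_\mu^X(C,C).
\end{equation}
We need three properties. The first follows from \eqref{eq:cost}. The other two follow by evaluating the new objective at the old minimizer $y$.
\begin{itemize}
\item[(P1)] Splitting $C$ into $C'$ and $C''$ raises the total cost by $2\mu K_\mu^X(C',C'')$.
\item[(P2)] Removing a token $i$ from $X$ (and from $C$, if present) lowers $\cost_\mu(C,X)$ by at least $\mu(y(i)-\one_C(i))^2$.
\item[(P3)] Passing from $M_t$ to $M_{t+1}$ lowers $\cost_\mu(C,X)$ by at least $(b_t^\T y)^2$.
\end{itemize}
Property (P3) includes $t=r$, since the minimum is also defined and nonnegative for $M=0$.

\paragraph{Step 2: The decomposition.}
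We maintain a set $X$ of live tokens, initially $X_0$. For each scale $\mu$ we maintain a partition $\mathcal P_\mu$ of $X$, initially with one cell. A cell is \emph{large} if it has more than $2r/B$ tokens, and \emph{small} otherwise. Let $Y_\mu$ be the union of the large cells of $\mathcal P_\mu$. At each time $t=1,\dots,r$, apply the following rules, at any scales and in any order, until none applies.
\begin{itemize}
\item[(R1)] If $C\in\mathcal P_\mu$ is not $\eps$-expanding in $K_\mu^X$, split it along a violating partition.
\item[(R2)] If $i\in C\in\mathcal P_\mu$ and $K_\mu^X(i,C)<3/4$, discard $i$.
\item[(R3)] If $i\in Y_\mu$ and $1-K_\nu^{Y_\mu}(i,Y_\mu)>\theta_\nu$ for some scale $\nu\ge\mu$, discard $i$.
\end{itemize}
A discarded token leaves $X$ and all the partitions. Cells only split or shrink, so the process stops, and each $Y_\mu$ only shrinks. Let $X_t$ be the live set when the process stops at time $t$. Call $t$ \emph{good} if, at that moment, both of its tokens are live and they share a cell at every scale.

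To count the other indices, consider $\Phi_\mu=\sum_{C\in\mathcal P_\mu}\cost_\mu(C,X)\ge0$. By the capacity bound, it starts at a value at most $\lambda\le\eps\mu r$. It increases only at splits, each time by less than $2\mu\eps$ times the size of the smaller part. A token lies in the smaller part at most $\log_2(2r)\le3\ell/2$ times. Therefore
\begin{equation}\label{eq:supply}
(\text{initial value of }\Phi_\mu)+(\text{total increase of }\Phi_\mu)\le7\eps\ell\mu r .
\end{equation}
By (P2), each use of (R2) at scale $\mu$ lowers $\Phi_\mu$ by at least $\mu/16$. Next, suppose the tokens $i,j$ of $t$ lie in $X_t$ but in different cells of $\mathcal P_\mu$, with $i\in C$. Since (R2) does not apply, $K_\mu^X(i,C)\ge3/4$ and $K_\mu^X(j,C)\le1/4$. By (P3), passing to $M_{t+1}$ then lowers $\Phi_\mu$ by at least $1/4\ge\mu/16$. These two kinds of event thus occur at most $112\eps\ell r$ times per scale.

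For each pair of scales, $\cost_\nu(Y_\mu,Y_\mu)$ starts at a value at most $\lambda$ and never increases. Each use of (R3) for this pair lowers it by at least $\nu\theta_\nu^2=\lambda/(\eps r)$, so there are at most $\eps r$ such uses. In total, at most $(224+4)\eps\ell^2r\le r/2$ indices fail to be good.

\paragraph{Step 3: Small cells.}
Say that a good index $t$ is \emph{small at $\nu$} if its cell in $\mathcal P_\nu$ at time $t$ is small. By convention, every good index is also small at $\nu=2$. Put $F_t^\nu=F(M_t+\nu D_{X_t},b_t)$. We claim that, for every scale $\nu$ and for $\nu=2$,
\begin{equation}\label{eq:small}
\sum_{t\text{ small at }\nu}(F_t^\nu)^2\le3\nu r\,T' .
\end{equation}
For $\nu=2$ this follows from $F\le2$.

Let $\nu$ be a scale. A \emph{block} is a small cell of $\mathcal P_\nu$, taken at the moment it arises from a large cell by a split or a discard. Blocks are disjoint, and every small cell lies in a block. Let $q_J$ be the cost of block $J$ when it arises. At that moment, $q_J$ is removed from the total cost of the large cells. This total is nonnegative and increases only at splits, so \eqref{eq:supply} gives
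\[
\sum_Jq_J\le7\eps\ell\nu r\le\nu r/2 .
\]

Let $I_J$ be the set of indices that are small at $\nu$ and have their tokens in $J$. The sets $X_t$ decrease, so $(M_t+\nu D_{X_t},b_t)_{t\in I_J}$ is a chain. Its length is at most $|J|/2\le r/B$.

To bound its capacity, let $t$ be its first index, and let $y$ attain $\cost_\nu(J\cap X_t,X_t)$ at time $t$. By (P2) and (P3), this cost is at most $q_J$. The set $J\cap X_t$ is a union of cells, so (R2) ensures $y\ge3/4$ on it. It contains the tokens of all indices in $I_J$. Thus $\psi=\min\{1,4y/3\}$ equals $1$ at all these tokens, and \eqref{eq:form} gives
\[
\psi^\T(M_t+\nu D_{X_t})\psi\le\tfrac{16}{9}\Big(y^\T M_ty+\nu\sum_{i\in X_t\setminus J}y(i)^2\Big)+\nu|J|\le2q_J+\nu|J| .
\]
The right side is at least $2^{-\ell}|I_J|$, so the definition of $T(r/B)$ applies with this capacity bound. Summing over the blocks proves \eqref{eq:small}.

If $t$ is small at every scale, we use $F(M_t,b_t)\le F_t^{\mu_0}$, where $\mu_0<2\lambda/(\eps r)$ is the least scale. By \eqref{eq:small}, these indices contribute at most $6T'\lambda/\eps$ to \eqref{eq:goal}.

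\paragraph{Step 4: Large cells.}
Let $t$ be any other good index, and let $\mu=\mu(t)$ be the greatest scale at which its cell is large. Then $t$ is small at $2\mu,4\mu,\dots,2$. Write $M=M_t$, $b=b_t$, $g=M\one$, and let $Y$ be $Y_\mu$ at time $t$. Define
\[
x=M^{-1}b,\qquad x^\nu=(M+\nu D_Y)^{-1}b,\qquad\pi^\nu=(M+\nu D_Y)^{-1}g .
\]
By \eqref{eq:rows} and (R3), $\pi^\nu(i)\le\theta_\nu$ for all $i\in Y$ and all scales $\nu\ge\mu$. By Lemma~\ref{lem:mono}(a),
\begin{equation}\label{eq:l1}
\nu\sum_{i\in Y}|x^\nu(i)|\le F(M+\nu D_Y,b)\le F_t^\nu\le F_t^{2\nu}.
\end{equation}
Both tokens of $t$ lie in $Y$, so $g^\T|x^1|\le(\pi^1)^\T|b|\le2\theta_1$. By \eqref{eq:res},
\[
x^\nu=x^{2\nu}+\nu(M+\nu D_Y)^{-1}D_Yx^{2\nu},\qquad x=x^\mu+\mu(M+\mu D_Y)^{-1}D_Yx .
\]
Taking absolute values and multiplying by $g^\T$ gives
\[
g^\T|x^\nu|\le g^\T|x^{2\nu}|+\theta_\nu F_t^{2\nu}\quad(\mu\le\nu\le\tfrac12),\qquad
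g^\T|x|\le g^\T|x^\mu|+\mu\sum_{i\in Y}\pi^\mu(i)|x(i)| .
\]

It remains to bound the last sum. Let $\xi=(x(i))_{i\in Y}$, and let $h_t$ be the largest absolute mean of $\xi$ on a large cell of $\mathcal P_\mu$. The identity for $x$ says that $(I-K_\mu^Y)\xi=(x^\mu(i))_{i\in Y}$. By \eqref{eq:l1}, this vector has $\ell_1$ norm at most $F_t^{2\mu}/\mu$. By (R1), the large cells are $\eps$-expanding in $K_\mu^{X_t}$. They are also $\eps$-expanding in $K_\mu^Y$, whose entries are no smaller by Lemma~\ref{lem:mono}(a). Finally, \eqref{eq:rows} and \eqref{eq:cost} give $\mu\sum_{i\in Y}\pi^\mu(i)=\cost_\mu(Y,Y)\le\lambda$. Lemma~\ref{lem:exp} with $p=2r$ now yields
\[
\mu\sum_{i\in Y}\pi^\mu(i)|\xi_i|\le4Bh_t\lambda+\mu\theta_\mu\sum_{i\in Y}(|\xi_i|-4Bh_t)_+\le4Bh_t\lambda+\ell^{O(1)}\theta_\mu F_t^{2\mu}.
\]
Combining these estimates,
\begin{equation}\label{eq:large}
F(M_t,b_t)\le2\theta_1+4B\lambda h_t+\ell^{O(1)}\sum_{\text{scales }\nu\ge\mu(t)}\theta_\nu F_t^{2\nu}.
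\end{equation}

We square \eqref{eq:large} and sum over $t$, losing a factor $O(\ell)$ by Cauchy--Schwarz. The first term contributes at most $4r\theta_1^2=4\lambda/\eps$. For each $\nu$, the indices with $\mu(t)\le\nu$ are small at $2\nu$. By \eqref{eq:small}, their terms $(\theta_\nu F_t^{2\nu})^2$ sum to at most $6\nu r\theta_\nu^2T'=6T'\lambda/\eps$.

\paragraph{Step 5: Cell averages.}
Only the terms $4B\lambda h_t$ remain. Fix a scale $\mu$. The sets that ever occur as cells of $\mathcal P_\mu$ form a laminar family, so we can order $X_0$ to make all of them intervals. Every interval is a disjoint union of $O(\ell)$ dyadic intervals $Q$ of this order. Large cells have more than $2r/B$ tokens, so every $t$ with $\mu(t)=\mu$ satisfies
\[
h_t^2\le O\Big(\frac{\ell B^2}{r^2}\Big)\sum_{Q\text{ dyadic}}\big(\one^\T D_QM_t^{-1}b_t\big)^2 .
\]
By \eqref{eq:floor}, $(\one^\T D_Qy)^2\le|Q|\,y^\T D_{X_0}y\le(4r|Q|/\lambda)\,y^\T M_ry$ for all $y$. Hence $\one^\T D_QM_r^{-1}D_Q\one\le4r|Q|/\lambda$. Since $\sum_Q|Q|=O(\ell r)$, Lemma~\ref{lem:mono}(b) gives
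\[
\sum_{t:\,\mu(t)=\mu}h_t^2=O(\ell^2B^2/\lambda).
\]
Summing over $\mu$, we get $\sum_t(4B\lambda h_t)^2=O(\ell^3B^4\lambda)$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:loc}}

The inequality is homogeneous in $w$ and in $c$. Scale so that $\min_ew_e=1$ and $\sum_ec_e^2/w_e=\bar w$, and then replace each $c_e$ by $\max\{c_e,w_e\}$. This can only increase the left side, and now
\[
\sum_ec_e\le\sum_ec_e^2/w_e\le2\bar w .
\]
Let $D$ be diagonal with $D_{vv}=\sum_{e\ni v}c_e^2/w_e\ge1$, so that $\one^\T D\one\le4\bar w$.

Fix $t$, and write $b=a_{e_t}$ and $H_\nu=(L_t+\nu D)^{-1}$. Define the seminorm $[y]_t=\sum_{f\in S_t}c_f|a_f^\T y|$, and put
\[
F_{t,\nu}=F(L_t+\nu D,b)=\|\nu DH_\nu b\|_1 .
\]
A column $y$ of $H_\nu$ is nonnegative and satisfies $\nu\one^\T Dy=1$, so $\|y\|_\infty\le1/\nu$. Cauchy--Schwarz and Lemma~\ref{lem:log}, with $\tau=0$ and $\eta=1/(\nu\bar w)$, give
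\[
[y]_t^2\le\ln(1+\bar w)\sum_{f=uv\in E}\frac{c_f^2}{w_f}(y_u+y_v+\eta)\le\frac{\kappa^2}{\nu},\qquad\kappa:=\sqrt{3\ln(1+\bar w)}\ge1 .
\]
Thus $[H_\nu z]_t\le\kappa\|z\|_1/\sqrt\nu$ for every $z$. In particular, $[H_1b]_t\le2\kappa$. The identity $H_\nu-H_{2\nu}=\nu H_\nu DH_{2\nu}$ gives
\[
[H_\nu b-H_{2\nu}b]_t\le\kappa F_{t,2\nu}/\sqrt{2\nu}.
\]

Let $\nu_0$ be the greatest power of two not exceeding $\bar w^{-2}$. The vector $L_t^\dagger b-H_{\nu_0}b$ is a potential in $S_t$ for the demand $\nu_0DH_{\nu_0}b$. Its currents are therefore at most $F_{t,\nu_0}/2$, and so are its voltage differences across edges of $S_t$, because $w\ge1$. Its seminorm is thus at most $\bar wF_{t,\nu_0}\le F_{t,\nu_0}/\sqrt{\nu_0}$. Telescoping,
\begin{equation}\label{eq:tele}
[L_t^\dagger a_{e_t}]_t\le2\kappa+\kappa\sum_{\nu\in\{1,1/2,\dots,\nu_0\}}F_{t,\nu}/\sqrt\nu .
\end{equation}

Now fix one of these values of $\nu$, and remove each $e_t$ one unit of conductance at a time. That is, list the pairs
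\[
\big(L_t+\nu D-i\,a_{e_t}a_{e_t}^\T,\ a_{e_t}\big),\qquad1\le t\le j,\quad0\le i<\lfloor w_{e_t}\rfloor,
\]
in lexicographic order of $(t,i)$. They form a chain of length at most $\bar w$. The vector $\psi=\one$ shows that its capacity is at most $4\nu\bar w$. All its matrices have the same row sums $\nu D\one$. By Sherman--Morrison, the potential for $(t,i)$ is the potential for $(t,0)$ times a scalar that is at least $1$. So the pair $(t,i)$ has leakage at least $F_{t,\nu}$.

Since $\lfloor w_e\rfloor\ge w_e/2$, Proposition~\ref{prop:chain} with $\ell=2+\lceil2\log_2\bar w\rceil$ gives
\[
\sum_tw_{e_t}F_{t,\nu}^2/\nu\le2^{O(\sqrt{\ell\log\ell})}\,\bar w .
\]
Square \eqref{eq:tele}, multiply by $w_{e_t}$ and sum over $t$. There are $O(\ell)$ values of $\nu$, and $\kappa^2=O(\ell)$, so the total is at most $\Lambda(\bar w)\bar w$. \qed

\subsection{Proof of Corollary \ref{cor:cascade}}

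Bridges have exposure $1$, so none is opened. By \eqref{eq:units}, $w_e\le c_e\le c_e^2/w_e$ and $w_e\ge c_e^2/U\ge1/U$. Hence $\bar w\le U^2$.

Let $e_t$ be the $t$-th opened edge, and let $\beta_t>\tau$ be its exposure just before it is opened. Theorem~\ref{thm:loc} gives
\[
\sum_tc_{e_t}\beta_t^2\le\sum_t\frac{c_{e_t}^2}{w_{e_t}}\beta_t^2\le\Lambda(U^2)\,U,
\]
and the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Put $R=\max\{U^{1/3},\sqrt{U/(k+1)}\}$ and $\tau=R\sqrt{\Lambda(U^2)}\ge1$. Run the greedy rule without a budget until all exposures are at most $\tau$, and let $O$ be the set of opened edges. By Corollary~\ref{cor:cascade},
\[
|O|\le\sum_{f\in O}c_f<U/R^2\le\min\{k+1,R\}.
\]
So $|O|\le k$, and Algorithm~\ref{alg} visits this configuration. By Lemma~\ref{lem:formula}, its overload ratio is at most $\tau+R$. The algorithm never opens a bridge, so its output is connected.

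Computing the first pseudoinverse takes $O(n^3)$ operations. Each iteration needs one rank-one update and $O(m^2)$ operations to evaluate the exposures and $\alpha(s)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

For positive integers $I$ and $r$, an \emph{$(I,r)$-bundle} between two nodes consists of $\lceil I/W\rceil$ internally disjoint paths with $r$ edges each. All its edges have conductance and rating $I/\lceil I/W\rceil\in[1,W]$. The bundle can carry $I$ units within its ratings, has resistance $r/I$, and has at most $r(I/W+1)$ edges. Opening edges can only increase its resistance.

Since $\alpha(s)\ge1$ always, we may assume that the integers $j$ and $r$ chosen below are positive.

\paragraph{The cube root term.}
Let $j=\lfloor(mW)^{1/6}/2\rfloor$. Take a left hub and a right hub, each with $j$ \emph{tips}. Join each tip to its hub by a $(j^3,j^2)$-bundle, called its \emph{arm}. Join every left tip to every right tip by a unit \emph{cross edge}. There are at most $2j^6/W+3j^3\le m$ edges, where we used $W\le m$.

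Suppose that a connected configuration has overload ratio $\alpha<j^2/10$. Sending one unit from left to right along every cross edge defines a demand in $\mathcal D$. It forces $j^2$ units through the closed cross edges, so at least two of them are closed.

For a tip $v$, let $d_v\in\mathcal D$ send $j^3$ units from $v$ to its hub. The cross edges at any tip carry at most $j\alpha$ units in total. So under $d_v$, the arm of $v$ carries at least $j^3-j\alpha\ge j^3/2$ units, and every other arm carries at most $j\alpha$. In particular, every arm contains a fully closed path. Its resistance $R_v$ is therefore finite, and $R_v\ge1/j$.

Two closed cross edges, together with two or four arms, form a cycle. Let $v$ be the tip whose arm has the greatest resistance on this cycle, and apply $d_v$. The voltage differences around the cycle sum to zero, so
\[
R_vj^3/2\le2\alpha+3R_vj\alpha\le5R_vj\alpha .
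\]
This contradicts $\alpha<j^2/10$. Hence $\alpha(s)=\Omega((mW)^{1/3})$ for every connected $s$.

\paragraph{The square root term.}
We may assume $k+1\le(mW)^{1/3}$, since otherwise the first term dominates. We thicken an example from \cite{CKMST}. Let $r=\lfloor\frac14\sqrt{mW/(k+1)}\rfloor$. Join two nodes by $k+1$ parallel unit edges and by a $((k+1)r,r)$-bundle. As $r\ge1$ forces $m\ge4$, there are at most $m^{2/3}+m/16+m/4\le m$ edges.

The demand that sends $(k+1)r$ units between the two nodes lies in $\mathcal D$. In every configuration, the effective conductance between them is at most $2(k+1)$, so the voltage is at least $r/2$. If at most $k$ edges are open, one of the parallel unit edges is closed, and it carries at least $r/2$ units. \qed

\paragraph{Remark.}
Consider the second network with $W=1$ and arbitrary $k$ and $r\ge2$. It has $m=(k+1)(r^2+1)$ edges. After at most $k$ deletions, the remaining graph can still carry $(k+1)(r-1)$ units between the two nodes, so some exposure is at least $(r-1)/2$. Taking $r=\lceil2\tau\rceil+2$ shows that $\Omega(m/\tau^2)$ deletions can be necessary to bring all exposures down to $\tau$.

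Next consider the second network with $k=0$ and any $W\le m$. If its single direct edge belongs to a prescribed backbone, then that edge carries at least $r/2=\Omega(\sqrt{mW})$ units, however many other edges are opened.

\end{document}
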